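\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prox}{Prox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf A short convergence proof for the proximal-proximal majorization-minimization algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained convergence analysis of the proximal-proximal majorization-minimization (PPMM) algorithm of Tang, Wang and Jiang. We compare each inexact iterate with an arbitrary test point. Taking a limit in this comparison shows that cluster points are d-stationary. Under the Kurdyka-{\L}ojasiewicz (KL) property, a test point in a sublevel set yields a scalar inequality with one free parameter, from which the convergence of the whole sequence and the rates follow by substitution. We also show by examples that the original statement needs two corrections. The convergence of the whole sequence can fail if the proximal parameter tends to zero, and finite termination for the KL exponent zero can fail if the steps are inexact. We prove the corrected statement in full.
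\end{abstract}

\section{Introduction}
\label{sec:intro}

Rank-based losses are a standard protection against heavy-tailed noise in linear regression. Given a design matrix $X\in\R^{n\times p}$ and a response $b\in\R^{n}$, Wang et al.\ \cite{WangPeng} obtained a tuning-free sparse estimator by adding an $\ell_1$ penalty to the loss $h(X\beta-b)$, where
\[
h(y):=\frac{1}{n(n-1)}\sum_{1\le i<j\le n}|y_i-y_j|.
\]
Nonconvex penalties such as SCAD and MCP lead to the problem
\begin{equation}\label{problem}
\min_{\beta\in\R^{p}}\Big\{g(\beta):=h(X\beta-b)+\lambda q_1(\beta)-q_2(\beta)\Big\},
\end{equation}
in which $\lambda>0$, the functions $q_1,q_2:\R^p\to\R$ are convex, and $q_2$ is continuously differentiable. Tang, Wang and Jiang \cite{TWJ} designed the PPMM algorithm for \eqref{problem}. Their convergence result has two parts. Theorem 4.2 of \cite{TWJ} states that every cluster point is d-stationary. Theorem 4.3 of \cite{TWJ} states that the whole sequence converges under an isolation assumption or the KL property, with a rate determined by the KL exponent.

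The proof of the second part follows the usual scheme \cite{AB,ABS}. It checks a descent condition and the relative error condition
\begin{equation}\label{relerr}
\dist(0,\partial g(\beta^{k+1}))\le \mathrm{const}\cdot\|\beta^{k+1}-\beta^k\|,
\end{equation}
and then quotes a convergence result from \cite{BP}. Lewis and Tian \cite{LT} give a particularly concise account of this scheme. However, the inexact PPMM iterates need not satisfy \eqref{relerr}, as we show in Section \ref{sec:ex1}. One known way to do without \eqref{relerr} is to use the KL property of an auxiliary function, such as a value function \cite{BP,Pauwels} or an envelope \cite{KMPT}. Xu, Li and Pong \cite{XLP} recently developed a framework that needs the KL property only for a weakly convex objective itself, and this is the closest result known to us. It covers many more algorithms than we consider. Its tools include enlarged subdifferentials, a Br{\o}ndsted-Rockafellar type lemma, a KL calculus rule for a lifted function and the uniformized KL property.

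Our proof uses none of these tools. Let $\bar\beta$ be a cluster point, $s_k:=g(\beta^k)-g(\bar\beta)$, $\tau_k$ the proximal parameter and $\varphi$ the function in the KL property. We show that near $\bar\beta$
\[
s_{k+1}+\frac{\tau_k}{2}\|\beta^{k+1}-\beta^k\|^2\le s+C\big(\varphi(s_k)-\varphi(s)\big)^2,\quad\forall\ s\in[0,s_k].
\]
The choice $s=s_{k+1}$ bounds the step by a telescoping difference, and the choice $s=(1-t)s_k$ gives the rates. The recursion between consecutive step lengths in the usual scheme is not needed either.

The ideas behind this inequality have a history. That the KL property bounds the distance to sublevel sets is due to Bolte, Daniilidis, Ley and Mazet \cite[Corollary 4]{BDLM}, who built on Az\'e and Corvellec \cite{AC}. They applied it to the exact proximal point algorithm \cite[Section 3.4]{BDLM}, whose steps are projections onto sublevel sets, and our choice $s=s_{k+1}$ adapts that argument. Drusvyatskiy, Ioffe and Lewis \cite{DIL} analyzed model-based methods through comparisons with test points. Bolte et al.\ \cite{BNPS} reduced rates for convex problems to a one-dimensional proximal iteration, and the optimization over $t$ is familiar from convex minimization \cite{Nesterov}. Our contribution is to observe that the PPMM residual can be absorbed completely in a comparison with a test point, and that one scalar inequality then gives both the convergence and the rates. The sublevel set estimate is proved below rather than quoted.

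Theorem 4.2 of \cite{TWJ} is proved as stated. Theorem 4.3 of \cite{TWJ}, read literally, is false in two respects, and we depart from it only there. First, we assume $\inf_k\tau_k>0$. The original proof uses this tacitly, and without it the sequence can diverge. Second, finite termination for the KL exponent $0$ can fail. For this exponent we prove R-quadratic convergence, together with a necessary and sufficient condition for finite termination which exact steps satisfy.

Section \ref{sec:prelim} collects the definitions. Section \ref{sec:ppmm} recalls the algorithm and contains the entire proof. The two counterexamples, which the proof does not use, are in Section \ref{sec:examples}.

\subsection{Additional notations}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. For a convex function $f$, $\Prox_f(x)$ is the minimizer of $f+\frac12\|\cdot-x\|^2$. We abbreviate the parameters $\tau_{2,k}$ and $\iota_{2,k}$ of \cite{TWJ} to $\tau_k$ and $\iota_k$.

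\section{Preliminaries}
\label{sec:prelim}

In this section, we recall the textbook facts that we need. Write $g=F-q_2$, where $F(\beta):=h(X\beta-b)+\lambda q_1(\beta)$ is finite and convex. Then $g$ is continuous, and its limiting subdifferential and directional derivative are
\[
\partial g(z)=\partial F(z)-\nabla q_2(z),\qquad g'(z;v)=\max_{\zeta\in\partial g(z)}\langle\zeta,v\rangle,
\]
where $\partial F(z)$ is the nonempty compact convex set of subgradients of $F$ at $z$; see \cite[Exercise 8.8 and Proposition 8.12]{RW} and \cite[Theorem 23.4]{Rock}. The element $\xi$ of least norm in $\partial g(z)$ satisfies $\langle\zeta,\xi\rangle\ge\|\xi\|^2$ for all $\zeta\in\partial g(z)$, so that
\begin{equation}\label{steepest}
g'(z;-\xi)=-\|\xi\|^2 .
\end{equation}
The point $z$ is d-stationary if $g'(z;v)\ge0$ for all $v$, or equivalently if $0\in\partial g(z)$.

\begin{definition}
The function $g$ has the KL property at $\bar\beta$ if there are a neighborhood $\mathcal U$ of $\bar\beta$, a number $\eta\in(0,+\infty]$ and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and with a positive continuous derivative on $(0,\eta)$, such that
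\begin{equation}\label{KL}
\varphi'\big(g(z)-g(\bar\beta)\big)\dist(0,\partial g(z))\ge1
\quad\mbox{whenever } z\in\mathcal U,\ 0<g(z)-g(\bar\beta)<\eta .
\end{equation}
The property holds with exponent $\gamma\in[0,1)$ if one can take $\varphi(s)=cs^{1-\gamma}$ for some $c>0$.
\end{definition}

\section{The PPMM algorithm}
\label{sec:ppmm}

The algorithm of \cite{TWJ} has two stages. Stage 1 takes preconditioned proximal steps on $F$ and serves only to supply a point $\beta^0$, which may be arbitrary in our analysis. Stage 2 linearizes $q_2$, adds two proximal terms, and solves the dual of the resulting convex subproblem approximately.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{{\bf Algorithm 1 (Stage 2 of PPMM \cite{TWJ}):} Take $\beta^0\in\R^p$ and bounded positive sequences $\{\tau_k\}$, $\{\iota_k\}$. For $k=0,1,\ldots$, find $u^{k+1}\in\R^n$ for which the vectors
\begin{align*}
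\beta^{k+1}&=\Prox_{\tau_k^{-1}\lambda q_1}\big(\beta^k+\tau_k^{-1}(\nabla q_2(\beta^k)-X^Tu^{k+1})\big),\\
y^{k+1}&=\Prox_{\iota_k^{-1}h}\big(\iota_k^{-1}u^{k+1}+X\beta^k-b\big),\\
r^{k+1}&=y^{k+1}-X\beta^{k+1}+b
\end{align*}
satisfy
\begin{equation}\label{criterion}
2h(r^{k+1})+\iota_k\|r^{k+1}\|^2\le\frac{\iota_k}{2}\|X(\beta^{k+1}-\beta^k)\|^2 .
\end{equation}}}
\bigskip

The residual $r^{k+1}$ is the gradient of the dual objective at $u^{k+1}$, and \eqref{criterion} is the accuracy condition (11) under which the analysis of \cite{TWJ} is carried out. There the parameters decrease, and hence are bounded, and $u^{k+1}$ is computed by a proximal point method with semismooth Newton steps. For the sake of that solver, \cite{TWJ} assumes that the proximal mapping of $q_1$ is strongly semismooth. We do not need this assumption. From now on, $\{\beta^k\}$ is an infinite sequence generated by Algorithm 1.

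\subsection{An estimate for the subproblem}

Define
\begin{align*}
m_k(\beta)&:=h(X\beta-b+r^{k+1})+\lambda q_1(\beta)-q_2(\beta^k)-\langle\nabla q_2(\beta^k),\beta-\beta^k\rangle,\\
D_k(\beta)&:=q_2(\beta)-q_2(\beta^k)-\langle\nabla q_2(\beta^k),\beta-\beta^k\rangle\ge0,
\end{align*}
and put $d^k:=\beta^{k+1}-\beta^k$. The two proximal steps in Algorithm 1 mean that
\[
\nabla q_2(\beta^k)-X^Tu^{k+1}-\tau_kd^k\in\lambda\partial q_1(\beta^{k+1}),\qquad
u^{k+1}-\iota_k(Xd^k+r^{k+1})\in\partial h(y^{k+1}).
\]
Adding $X^T$ times the second inclusion to the first gives a subgradient of the convex function $m_k$:
\begin{equation}\label{opt}
-\tau_kd^k-\iota_kX^T(Xd^k+r^{k+1})\in\partial m_k(\beta^{k+1}).
\end{equation}
This is the optimality condition of the perturbed subproblem in \cite[Section 4.3]{TWJ}. Our analysis uses only \eqref{criterion} and \eqref{opt}.

\begin{lemma}\label{lem:compare}
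Let $M:=\frac12\sup_k(\tau_k+\iota_k\|X\|^2)$. For every $k$ and every $\beta\in\R^p$,
\begin{equation}\label{compare}
g(\beta^{k+1})+\frac{\tau_k}{2}\|d^k\|^2\le g(\beta)+D_k(\beta)+M\|\beta-\beta^k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Drop the indices of $\tau_k,\iota_k,d^k,r^{k+1}$, and set $e:=\beta-\beta^k$ and $a:=Xd+r$. Since $h$ is a seminorm, $|m_k-g-D_k|\le h(r)$ everywhere. Together with $D_k\ge0$ and \eqref{opt}, this gives
\begin{align*}
g(\beta^{k+1})-g(\beta)-D_k(\beta)&\le m_k(\beta^{k+1})-m_k(\beta)+2h(r)\\
&\le\tau\langle d,e-d\rangle+\iota\langle a,Xe-Xd\rangle+2h(r).
\end{align*}
The first term is at most $\frac\tau2\|e\|^2-\frac\tau2\|d\|^2$. By \eqref{criterion} and $\langle a,Xe\rangle\le\frac12\|Xe\|^2+\frac12\|a\|^2$, the other two add up to at most
\[
\frac\iota2\|Xe\|^2+\frac\iota2\|a-Xd\|^2-\iota\|r\|^2\le\frac\iota2\|Xe\|^2 ,
\]
because $a-Xd=r$.
\end{proof}

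\subsection{The convergence analysis}

Let $\bar\beta$ be a cluster point of $\{\beta^k\}$ and put $s_k:=g(\beta^k)-g(\bar\beta)$. Taking $\beta=\beta^k$ in \eqref{compare} and using the continuity of $g$, we get
\begin{equation}\label{descent}
\frac{\tau_k}{2}\|d^k\|^2\le s_k-s_{k+1}\qquad\mbox{and}\qquad s_k\downarrow0 .
\end{equation}

\begin{theorem}\label{thm:stationary}
Every cluster point $\bar\beta$ of $\{\beta^k\}$ is a d-stationary point of \eqref{problem}.
\end{theorem}

\begin{proof}
The left side of \eqref{compare} is at least $g(\bar\beta)$. Passing to the limit on the right side along a subsequence converging to $\bar\beta$, we obtain, for all $\beta$,
\[
g(\bar\beta)\le g(\beta)+q_2(\beta)-q_2(\bar\beta)-\langle\nabla q_2(\bar\beta),\beta-\bar\beta\rangle+M\|\beta-\bar\beta\|^2 .
\]
The right side is $g(\beta)+o(\|\beta-\bar\beta\|)$ as $\beta\to\bar\beta$, so $g'(\bar\beta;v)\ge0$ for all $v$.
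\end{proof}

We now choose the test point in a sublevel set.

\begin{lemma}\label{lem:scalar}
Suppose that $g$ has the KL property at the cluster point $\bar\beta$ and that $\nabla q_2$ is Lipschitz continuous near $\bar\beta$. Then there are $\delta,C>0$ such that, whenever $\|\beta^k-\bar\beta\|<\delta$,
\begin{equation}\label{scalar}
s_{k+1}+\frac{\tau_k}{2}\|d^k\|^2\le s+C\big(\varphi(s_k)-\varphi(s)\big)^2,\quad\forall\ s\in[0,s_k].
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $g(\bar\beta)=0$. Let $B\subseteq\mathcal U$ be a closed ball of radius $\varepsilon>0$ about $\bar\beta$ on which $g<\eta$ and $\nabla q_2$ is $L$-Lipschitz. By the continuity of $g$ and $\varphi$, there is $\delta\in(0,\varepsilon)$ such that $\|\beta^k-\bar\beta\|<\delta$ implies $\|\beta^k-\bar\beta\|+2\varphi(s_k)<\varepsilon$. For such $k$ and for $s\in[0,s_k]$, let $z$ minimize the continuous function
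\[
\beta\mapsto\varphi\big(\max\{g(\beta),s\}\big)+\frac12\|\beta-\beta^k\|
\]
over $B$. Comparing its values at $z$ and at $\beta^k$ gives
\begin{equation}\label{near}
\|z-\beta^k\|\le2\big(\varphi(s_k)-\varphi(s)\big),
\end{equation}
so $z$ is interior to $B$. If $g(z)>s$, then $z$ is a local minimizer of $\varphi\circ g+\frac12\|\cdot-\beta^k\|$, and therefore $\varphi'(g(z))\,g'(z;v)\ge-\frac12\|v\|$ for all $v$. By \eqref{steepest}, this implies $\varphi'(g(z))\dist(0,\partial g(z))\le\frac12$, contrary to \eqref{KL}. Hence $g(z)\le s$. Now take $\beta=z$ in \eqref{compare}. Since $D_k(z)\le\frac L2\|z-\beta^k\|^2$, the bound \eqref{near} yields \eqref{scalar} with $C=2L+4M$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume that $\underline\tau:=\inf_k\tau_k>0$, and let $\bar\beta$ be a cluster point of $\{\beta^k\}$. Then $\beta^k\to\bar\beta$ under either of the following conditions:
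\begin{enumerate}[(I)]
\item $\bar\beta$ is isolated in the set of cluster points;
\item $g$ has the KL property at $\bar\beta$, and $\nabla q_2$ is Lipschitz continuous near $\bar\beta$.
\end{enumerate}
Under (II), we also have $\sum_k\|\beta^{k+1}-\beta^k\|<\infty$. If (II) holds with exponent $\gamma$, then the following statements hold, where $\mu>0$ and $\theta\in(0,1)$ are suitable constants and $k$ is sufficiently large.
\begin{enumerate}[(a)]
\item If $\gamma=0$, then $\{\beta^k\}$ reaches $\bar\beta$ in finitely many steps if and only if $\liminf_k\dist(0,\partial g(\beta^k))=0$. This is the case whenever $r^{k}=0$ for infinitely many $k$.
\item If $0\le\gamma\le\frac12$, then $\|\beta^k-\bar\beta\|\le\mu\theta^k$. For $\gamma<\frac12$, we even have $\|\beta^k-\bar\beta\|\le\mu\theta^{(2-2\gamma)^k}$.
\item If $\frac12<\gamma<1$, then $\|\beta^k-\bar\beta\|\le\mu k^{-\frac{1-\gamma}{2\gamma-1}}$.
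\end{enumerate}
\end{theorem}

\begin{proof}
Under (I) the argument is the classical one (cf.\ \cite[Proposition 8.3.10]{FP}). For every small $\varepsilon>0$, the compact shell $\varepsilon\le\|\beta-\bar\beta\|\le2\varepsilon$ contains no cluster point, so the sequence eventually avoids it. Since $d^k\to0$ by \eqref{descent}, it eventually cannot jump over the shell either. As it enters the ball $\|\beta-\bar\beta\|<\varepsilon$ infinitely often, it eventually stays there.

Under (II), take $s=s_{k+1}$ in \eqref{scalar}. With $K:=\sqrt{2C/\underline\tau}$ we get
\begin{equation}\label{step}
\|d^k\|\le K\big(\varphi(s_k)-\varphi(s_{k+1})\big)\quad\mbox{whenever }\|\beta^k-\bar\beta\|<\delta .
\end{equation}
Thus $E_k:=\|\beta^k-\bar\beta\|+K\varphi(s_k)$, which is defined for large $k$, satisfies $E_{k+1}\le E_k$ whenever $E_k<\delta$. A subsequence of $\{E_k\}$ tends to $0$, so $E_k\to0$ and $\beta^k\to\bar\beta$. Summing \eqref{step} gives, for large $k$,
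\begin{equation}\label{tail}
\|\beta^k-\bar\beta\|\le\sum_{j\ge k}\|d^j\|\le K\varphi(s_k).
\end{equation}

Now let $\varphi(s)=cs^{1-\gamma}$. If some $s_k$ is zero, then the sequence equals $\bar\beta$ from that index on by \eqref{descent}, and all the claims hold because $0\in\partial g(\bar\beta)$ by Theorem \ref{thm:stationary}. So assume that every $s_k$ is positive, and consider $k$ so large that $s_k\le1$ and \eqref{scalar} holds. Take $s=(1-t)s_k$ with $t\in[0,1]$. Since $\varphi(s)\ge(1-t)\varphi(s_k)$, we obtain
\begin{equation}\label{recursion}
s_{k+1}\le(1-t)s_k+At^2s_k^{2-2\gamma},\qquad A:=\max\{1,Cc^2\}.
\end{equation}
For $\gamma<\frac12$, choose $t=1$. Then $a_k:=A^{1/(1-2\gamma)}s_k$ tends to $0$ and satisfies $a_{k+1}\le a_k^{2-2\gamma}$. For $\gamma\ge\frac12$, choose $t=s_k^{2\gamma-1}/(2A)$, which gives $s_{k+1}\le s_k-s_k^{2\gamma}/(4A)$. If $\gamma=\frac12$, this is geometric decay. If $\gamma>\frac12$, the convexity of $s\mapsto s^{1-2\gamma}$ gives
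\[
s_{k+1}^{1-2\gamma}-s_k^{1-2\gamma}\ge(2\gamma-1)s_k^{-2\gamma}(s_k-s_{k+1})\ge\frac{2\gamma-1}{4A},
\]
so $s_k=O(k^{-1/(2\gamma-1)})$. Inserting these three estimates in \eqref{tail} proves (b) and (c).

Finally, let $\gamma=0$. As every $s_k$ is positive, \eqref{KL} gives $\dist(0,\partial g(\beta^k))\ge1/c$ for large $k$, which completes the equivalence in (a). If $r^{k+1}=0$, then \eqref{opt} shows that $\partial g(\beta^{k+1})$ contains the vector $\nabla q_2(\beta^k)-\nabla q_2(\beta^{k+1})-\tau_kd^k-\iota_kX^TXd^k$. This vector tends to $0$, and the last assertion of (a) follows.
\end{proof}

\begin{remark}
Condition (II) of \cite[Theorem 4.3]{TWJ} requires a bounded sequence and imposes the KL and Lipschitz assumptions at every cluster point, so it implies condition (II) above. We have not assumed that $g$ is bounded below or that $\inf_k\iota_k>0$. Theorem \ref{thm:stationary} also allows $\tau_k\to0$.
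\end{remark}

\section{Two counterexamples}
\label{sec:examples}

In this section, we show that Theorem 4.3 of \cite{TWJ} fails without the two corrections. Both examples meet the assumptions of \cite{TWJ} on the data and use strictly decreasing parameters. Stage 1 places no restriction on $\beta^0$: since $\partial F(\beta^0)\neq\emptyset$, every $\beta^0$ is the result of an exact Stage 1 step from a suitable point.

\subsection{Inexact steps and the KL exponent zero}
\label{sec:ex1}

Liang, Fadili and Peyr\'e \cite[Section 3.3]{LFP} observed that inexact proximal steps for the absolute value may never reach the origin. The same happens under \eqref{criterion}.

Let $n=2$, $p=1$, $X=(1,-1)^T$, $b=0$ and $q_1=q_2=0$. Then $h(tX)=|t|$, $\partial h(0)=[-\frac12,\frac12]X$, and $g(\beta)=|\beta|$ has the KL property at $0$ with exponent $0$. Let $\tau_k=\iota_k$ decrease strictly within $[\frac12,1]$, and let $\beta^0\in(0,\frac14]$. Given $x:=\beta^k\in(0,\frac14]$, put
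\[
x_+:=\frac{x^2}{8},\qquad t:=\frac{\tau_k}{2}(x-x_+),\qquad u^{k+1}:=tX .
\]
Then $\beta^{k+1}=x-2t/\tau_k=x_+$. Since $0<t+\iota_kx\le\frac38$, we have $y^{k+1}=0$ and $r^{k+1}=-x_+X$. Condition \eqref{criterion} holds, because $x_+\le x/32$ gives
\[
2x_++2\iota_kx_+^2\le\frac{x^2}{3}\le\iota_k(x-x_+)^2 .
\]
Moreover, $r^{k+1}+u^{k+1}/\sigma=0$ for $\sigma=t/x_+$. Hence $u^{k+1}$ is what the inner solver of \cite{TWJ} produces in one dual proximal step from the origin with parameter $\sigma$.

The sequence converges to $0$ quadratically and never reaches it. Thus \cite[Theorem 4.3(a)]{TWJ} fails, and the order $2$ in Theorem \ref{thm:main}(b) is sharp for $\gamma=0$. Since $\partial g(\beta^k)=\{1\}$ for all $k$, condition \eqref{relerr} fails as well. Its derivation in \cite{TWJ} uses the upper Lipschitz continuity of $\partial h$ at $X\beta^{k+1}-b$. That property holds on a neighborhood which depends on $k$ and need not contain $X\beta^{k+1}-b+r^{k+1}$.

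\subsection{Vanishing proximal parameters}

Let $p=2$, $X=0$, $b=0$, $\lambda=1$ and $u^{k+1}=0$, so that $r^{k+1}=0$ and $\iota_k$ plays no role. Write $\beta=(v,w)$ and define
\[
P(v,w):=v^4\big(w-\cos(\pi\log_2|v|)\big)^2\quad(v\ne0),\qquad P(0,w):=0 .
\]
Each differentiation in $v$ costs at most one power of $|v|$, so $P$ is of class $C^3$. On the disc $\|\beta\|\le3$ we have $P_{ww}=2v^4$, $P_{vw}=O(|v|^3)$ and $P_{vv}=O(v^2)$. Hence $Nv^2+P$ has a positive semidefinite Hessian there for a large constant $N$. Take a smooth compactly supported function $\chi$ equal to $1$ on this disc, and set
\[
q_1(\beta):=\chi(\beta)\big(Nv^2+P(v,w)\big)+N'\max\{\|\beta\|^2-4,0\}^4,\qquad q_2(\beta):=\frac N2v^2 .
\]
The first term of $q_1$ has a bounded Hessian. The second is convex, with Hessian at least $N'I$ outside the disc. So $q_1$ is convex for large $N'$. As $q_1$ is of class $C^3$, its proximal mapping is of class $C^2$, hence strongly semismooth. The function $g$ is coercive and equals $\frac N2v^2+P$ for $\|\beta\|\le2$. Near any point $(0,w)$ with $|w|\le1$ we have $0\le g\le Nv^2$ and $\|\nabla g\|\ge\frac N2|v|$. Thus the KL property holds at these points with exponent $\frac12$.

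Let $\beta^0=(1,1)$, and suppose that $\beta^k=(v_k,w_k)$ with $0<v_k\le1$. For $\|\beta\|\le2$, the convex function $m_k$ equals $N(v-v_k/2)^2+P(v,w)$ up to a constant. Its unique minimizer is therefore
\[
z^k:=\big(v_k/2,\ \cos(\pi\log_2(v_k/2))\big).
\]
The point $\beta^{k+1}$ minimizes $m_k+\frac{\tau_k}2\|\cdot-\beta^k\|^2$. It satisfies $\|\beta^{k+1}-\beta^k\|\le\|z^k-\beta^k\|$, and its limit points as $\tau_k\downarrow0$ minimize $m_k$, so it tends to $z^k$. We can thus choose $\tau_0>\tau_1>\cdots>0$ inductively so that
\[
\|\beta^{k+1}-z^k\|\le2^{-k},\qquad v_{k+1}>0,\qquad|\log_2(2v_{k+1}/v_k)|\le2^{-k-3}.
\]
Then $v_k\downarrow0$, and $k+\log_2v_k$ converges to some $\alpha\in[-\frac14,\frac14]$. It follows that $w_k-(-1)^k\cos(\pi\alpha)\to0$. The sequence is bounded and has exactly two cluster points, $(0,\pm\cos(\pi\alpha))$. Both conditions (I) and (II) of \cite[Theorem 4.3]{TWJ} hold, but the sequence does not converge.

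\section{Conclusion}

The convergence theory of the PPMM algorithm rests on the comparison \eqref{compare}. A fixed test point gives d-stationarity. A test point in a sublevel set gives the scalar inequality \eqref{scalar}, which contains both the finite length of the sequence and the rates. The two examples show that the lower bound on $\tau_k$ cannot be dropped, and that inexact steps can turn finite termination into quadratic convergence.

\end{document}
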